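# ESSENTIAL INTERSECTION AND EXHAUSTIVE SAMPLING: NECESSARY AND SUFFICIENT CONDITIONS FOR THE REPRESENTATION FORMULA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study when the essential intersection of a graph-measurable random set in a Polish space almost surely equals the intersection of its values along a random sequence of parameters. This formula holds for all closed-valued random sets if and only if the sequence is exhaustive, that is, it almost surely visits each set of positive measure and avoids each null set. Our main result determines the admissible random sets when the parameter space is Polish. The formula holds for all exhaustive sequences if and only if the random set lies almost surely between $\wedge(\Delta)$ and $\Delta$, where $\Delta$ is a random set with closed values in some finer Polish topology and $\wedge(\Delta)$ is its essential intersection. For i.i.d. sequences and for stationary ergodic sequences, the same criterion is exact up to modifications of the random set. We also extend and correct a formula of Hess, Seri and Choirat for asymptotically mean stationary systems, and give an application to robust optimization.

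*Mathematics Subject Classification.* 60D05, 28B20, 37A30, 03E15, 90C15.

*Key words and phrases.* Random set, essential intersection, exhaustive sequence, asymptotically mean stationary process, robust optimization.

## 1. Introduction

Let $(\Theta,\mathcal T,\mu)$ be a probability space of uncertain parameters and $E$ a Polish space of decisions. For a jointly measurable function $f$, consider the robust program

$$\min h(x)\quad\text{subject to}\quad f(\theta,x)\le 0\quad\text{for $\mu$-almost all }\theta. \tag{1.1}$$

Its feasible set is the *essential intersection* $\wedge(\Gamma)$ of the random set $\Gamma(\theta)=\{x: f(\theta,x)\le 0\}$, a notion that goes back to Hiriart-Urruty [9]. In practice one observes parameters $Y_0,Y_1,\dots$ and imposes only the corresponding constraints. This procedure rests on the representation formula

$$\wedge(\Gamma)=\bigcap_{i\ge0}\Gamma(Y_i)\qquad\text{almost surely.} \tag{1.2}$$

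Hess, Seri and Choirat [8, Theorem 4.1] stated such a formula along the orbits of an ergodic, null-preserving, asymptotically mean stationary (ams) transformation. They assume that $E$ is a separable Banach space, that $\Gamma$ has closed convex values and that $\wedge(\Gamma)\neq\emptyset$. For measure-preserving ergodic transformations, convexity and linear structure are unnecessary. This follows from a theorem of Pérez-Aros [15, Theorem 3.1], which relies on the ergodic theorem of Korf and Wets [12]. Both [8] and [15] require closed values and give sufficient conditions only. The essential intersection of non-closed sets appears in [14], as the conditional core for the trivial $\sigma$-field.

The present paper replaces these hypotheses by conditions that are also necessary (Theorem 4.1). The condition on the observations is *exhaustiveness*, which involves no invariant measure. The condition on the random set is *regularity*. When $\Theta$ is Polish, it means that $\wedge(\Delta)\subseteq\Gamma\subseteq\Delta$ almost surely, for a random set $\Delta$ whose values are closed in a finer Polish topology of $E$. Sufficiency is elementary. The substance is the converse for Polish $\Theta$: every non-regular random set violates (1.2) almost surely along some exhaustive exchangeable sequence with marginal $\mu$.

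Still for Polish $\Theta$, we show that the validity of (1.2) for an i.i.d. sample already forces $\Gamma$ to have a regular modification (Theorem 4.2). For i.i.d. or ergodic sampling alone, our criterion is thus exact only up to modifications, and Example 4.7 shows that this qualification cannot be dropped. The analysis also reveals that, in the nonstationary case, the formula of [8] requires finitely many initial observations to be discarded (Corollary 4.4 and Remark 4.5).

Several ideas come from other fields. The two conditions defining exhaustiveness, and the contrast between an infinite sample and a randomly shifted countable set, are found in Tsirelson's work on random countable sets [17]. Our duality argument is modelled on marginal problems [11] and coherent risk measures [3]. The kernel in Section 4.4 is a standard device for $\sigma$-ideals generated by closed sets [16]. Related questions are studied in [13] for countable unions of Borel rectangles, and in [1, 6] for uniform laws of large numbers under ergodic sampling. To our knowledge, Theorems 4.1 (iii) and 4.2 are new.

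Section 2 collects the notation and the results we quote. Regular random sets are studied in Section 3. Section 4 contains the main theorems, followed by examples and proofs. Section 5 returns to (1.1).

## 2. Definitions and preliminaries

Throughout, $E$ is a Polish space. We call $(\Theta,\mathcal T,\mu)$ *standard* if $\Theta$ is Polish and $\mathcal T$ is its Borel $\sigma$-field. A *random set* is a map $\Gamma:\Theta\to2^E$ whose graph belongs to $\mathcal T\otimes\mathcal B(E)$. Empty values are allowed. We put

$$G_x=\{\theta: x\in\Gamma(\theta)\},\qquad \wedge(\Gamma)=\wedge_\mu(\Gamma)=\{x:\mu(G_x)=1\}.$$

The set $\wedge(\Gamma)$ is Borel by Fubini's Theorem. A random set $\Gamma'$ is a *modification* of $\Gamma$ if $\mu(G_x\,\triangle\, G'_x)=0$ for every $x$. In that case $\wedge(\Gamma')=\wedge(\Gamma)$.

For a sequence $(Y_i)_{i\ge0}$ of $\Theta$-valued random variables on $(\Omega,\mathcal A,\mathbb P)$, we write

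$$\Pi=\bigcap_{i\ge0}\Gamma(Y_i).$$

The sequence is *exhaustive* (for $\mu$) if, for every $A\in\mathcal T$,

$$\mathbb P(Y_i\in A\text{ for some }i)=\begin{cases}1&\text{if }\mu(A)>0,\\ 0&\text{if }\mu(A)=0.\end{cases}$$

Stationary ergodic sequences with marginal $\mu$ are exhaustive by Birkhoff's Theorem. So are pairwise independent sequences with marginal $\mu$, by Etemadi's strong law [4].

Let $T:\Omega\to\Omega$ be measurable. It is *null-preserving* if $\mathbb PT^{-1}\ll\mathbb P$, and *ergodic* if $T^{-1}A=A$ implies $\mathbb P(A)\in\{0,1\}$. It is *recurrent* if $A\setminus\bigcup_{i\ge1}T^{-i}A$ is null for each $A\in\mathcal A$. The system is *ams* if $n^{-1}\sum_{i<n}\mathbb P(T^{-i}A)$ has a limit $\mathbb P^\star(A)$ for each $A$. Then $\mathbb P^\star$ is a $T$-invariant probability that agrees with $\mathbb P$ on invariant sets [5].

We use the following classical results.

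**Proposition 2.1.**

(a) *The projection on $\Theta$ of a member of $\mathcal T\otimes\mathcal B(E)$ belongs to the $\mu$-completion of $\mathcal T$* [2, Theorem III.23].

(b) *Given countably many Borel subsets of a Polish space, and a Borel map from it into a separable metric space, some finer Polish topology makes the subsets open and closed and the map continuous. Every finer Polish topology has the same Borel sets* [10, Sections 13 and 15].

(c) *If analytic subsets $P_k$, $k\geq 1$, of a standard Borel space have empty intersection, there are Borel sets $B_k\supseteq P_k$ with empty intersection* (Novikov, [10, Theorem 28.5]).

(d) *A lower semicontinuous sublinear function $p$ from a Hilbert space to $(-\infty,+\infty]$, with $p(0)=0$, is the support function of a unique nonempty closed convex set, namely $\{u:\langle u,\cdot\rangle\le p\}$.*

By (a), the events $\{\Pi\cap S\ne\emptyset\}$, for $S$ Borel, and $\{\Pi=\wedge(\Gamma)\}$ belong to the $\mathbb P$-completion of $\mathcal A$.

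## 3. Essential intersection and regularity

### 3.1. Definition and elementary results

For $A\in\mathcal T$, let

$$R(A)=\{x: G_x\cap A=\emptyset\},\qquad R_0(A)=\{x:\mu(G_x\cap A)=0\}.$$

Thus $R(A)$ consists of the decisions ruled out by every parameter in $A$. A set $S\subseteq E$ is *rejectable* if $S\subseteq\bigcup_kR(A_k)$ for a sequence of sets $A_k\in\mathcal T$ of positive measure. It is *weakly rejectable* if the same holds with $R_0$ in place of $R$. Both classes are $\sigma$-ideals of subsets of $E\setminus\wedge(\Gamma)$. An exhaustive sequence almost surely visits all the $A_k$, so

$$S\text{ rejectable and }(Y_i)\text{ exhaustive}\quad\Longrightarrow\quad\Pi\cap S=\emptyset\ \text{ a.s.} \tag{3.1}$$

**Definition 3.1.** The random set $\Gamma$ is *regular* (for $\mu$) if:

(R1) there is a null set $N$ such that $\wedge(\Gamma)\subseteq\Gamma(\theta)$ for all $\theta\notin N$;

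(R2) $E\setminus\wedge(\Gamma)$ is rejectable.

For closed sets, property (R1) is known (compare [7, Lemma 2.4]).

**Proposition 3.2.** *The random set $\Gamma$ is regular in each of the following cases:*

(a) *its values are closed;*

(b) *$\Theta$ is standard and every $G_x$ is closed;*

(c) *it is a countable intersection of regular random sets.*

*Proof.* In case (a), let $(U_k)$ be a countable base of $E$ and put $C_k=\{\theta:\Gamma(\theta)\cap U_k=\emptyset\}$. These sets are $\mu$-measurable by Proposition 2.1 (a). In case (b), let $(C_k)$ be a countable base of $\Theta$. In both cases, each $\Theta\setminus G_x$ is the union of a subfamily of $(C_k)$.

Let $N$ be a null set containing all the null $C_k$. In each remaining $C_k$, choose $A_k\in\mathcal T$ of positive measure. If $x\in\wedge(\Gamma)$, the members of the subfamily are null, so $\Theta\setminus G_x\subseteq N$. If $x\notin\wedge(\Gamma)$, some member $C_k$ is not null, and $x\in R(A_k)$.

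Case (c) follows from $\wedge(\bigcap_j\Gamma_j)=\bigcap_j\wedge(\Gamma_j)$, since a set rejectable for some $\Gamma_j$ is rejectable for the intersection. ∎

**Example 3.3.** Suppose that $\Theta$ is standard and that (1.1) has countably many jointly measurable constraints. If each of them is lower semicontinuous either in $x$ or in $\theta$, the associated random set is regular. Its values need not be closed.

**Proposition 3.4.** *Let $\Theta$ be standard. Then $\Gamma$ is regular if and only if there are a finer Polish topology $\tau$ on $E$ and a random set $\Delta$ with $\tau$-closed values such that*

$$\wedge(\Delta)\subseteq\Gamma(\theta)\subseteq\Delta(\theta)\qquad\text{for $\mu$-almost all }\theta. \tag{3.2}$$

*Proof.* Assume that (3.2) holds outside a null set $N$. Then $\wedge(\Gamma)=\wedge(\Delta)$ and (R1) holds. Proposition 3.2 (a), applied in $(E,\tau)$, shows that $\Delta$ is regular. Replacing its sets $A_k$ by $A_k\setminus N$ gives (R2) for $\Gamma$.

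Conversely, let $\Gamma$ be regular, with $E_0=E\setminus\wedge(\Gamma)=\bigcup_kR(A_k)$ and $\mu(A_k)>0$. The sets $E_0\setminus R(A_k)$ are projections of Borel sets, hence analytic, and their intersection is empty. Proposition 2.1 (c), applied in $E_0$, gives Borel sets $S_k\subseteq R(A_k)$ with union $E_0$. Choose $\tau$ so that every $S_k$ is open, and set

$$\Delta(\theta)=E\setminus\bigcup\{S_k:\theta\in A_k\}.$$

This random set has $\tau$-closed values, contains $\Gamma$, and satisfies $\wedge(\Delta)=E\setminus E_0=\wedge(\Gamma)$. Now (3.2) follows from (R1). ∎

### 3.2. Modifications

The sets $R_0(A)$ are Borel and do not change when $\Gamma$ is replaced by a modification.

**Proposition 3.5.** (a) *$\Gamma$ has a regular modification if and only if $E\setminus\wedge(\Gamma)$ is weakly rejectable.*

(b) *If $\Gamma$ has open values, every weakly rejectable set is rejectable.*

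*Proof.* (a) Necessity follows from $R(A)\subseteq R_0(A)$. Conversely, suppose that $E\setminus\wedge(\Gamma)=\bigcup_kR_0(A_k)$ with $\mu(A_k)>0$, and put

$$\Gamma'(\theta)=\wedge(\Gamma)\cup\Big(\Gamma(\theta)\setminus\bigcup\{R_0(A_k):\theta\in A_k\}\Big).$$

If $x\in\wedge(\Gamma)$, then $G'_x=\Theta$. Otherwise $G'_x$ is obtained from $G_x$ by deleting the null sets $G_x\cap A_k$ for which $x\in R_0(A_k)$. Hence $\Gamma'$ is a regular modification.

(b) Let $D$ be a countable dense subset of $R_0(A)$, and let $A'=A\setminus\bigcup_{x\in D}G_x$. Then $\mu(A')=\mu(A)$. For $\theta\in A'$, the open set $\Gamma(\theta)$ misses $D$, so it misses $R_0(A)$. Thus $R_0(A)\subseteq R(A')$. ∎

## 4. The representation formula

### 4.1. Statement of the results

**Theorem 4.1.** *Let $E$ be a Polish space and $(\Theta,\mathcal T,\mu)$ a probability space.*

(i) *If $\Gamma$ is regular and $(Y_i)$ is exhaustive, then*

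$$\wedge(\Gamma)=\Pi\qquad\text{almost surely.} \tag{4.1}$$

(ii) *If $(Y_i)$ is not exhaustive, then (4.1) fails for a random subset of $\mathbb R$ whose values are compact intervals containing $0$.*

(iii) *If $\Theta$ is standard and $\Gamma$ is not regular, there is an exhaustive exchangeable sequence with marginal $\mu$ for which $\Pi\neq\wedge(\Gamma)$ almost surely.*

Thus, for standard $\Theta$, condition (3.2) is necessary and sufficient for (4.1) to hold along all exhaustive sequences, or along all the stationary ones. The next theorem treats the smaller classes of i.i.d. and ergodic sequences.

**Theorem 4.2.** *Let $\Theta$ be standard. The following statements are equivalent.*

(a) *$\Gamma$ has a regular modification.*

(b) *Some modification of $\Gamma$ satisfies (4.1) for every stationary ergodic sequence with marginal $\mu$.*

(c) *Some modification of $\Gamma$ satisfies $\Pi\subseteq\wedge(\Gamma)$ with positive probability for an i.i.d. sequence with marginal $\mu$.*

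(d) *$E\setminus\wedge(\Gamma)$ is weakly rejectable.*

*If $\Gamma$ has open values, they are also equivalent to* (R2) *for $\Gamma$ itself.*

The setting of [8] corresponds to $\Theta=\Omega$ and $Y_i=T^i$. The following corollaries apply, in particular, to all closed-valued random sets.

**Corollary 4.3.** *Let $T$ be a measurable transformation of $(\Omega,\mathcal A,\mathbb P)$. The equality $\wedge_{\mathbb P}(\Gamma)=\bigcap_{i\ge0}\Gamma(T^i\omega)$ holds almost surely for every $\mathbb P$-regular random set, in every Polish space, if and only if $T$ is null-preserving, recurrent and ergodic.*

**Corollary 4.4.** *Let $(\Omega,\mathcal A,\mathbb P,T)$ be ams and ergodic. Let $\Gamma$ be regular for $\mathbb P^\star$, and write $\wedge^\star(\Gamma)=\wedge_{\mathbb P^\star}(\Gamma)$.*

(i) *For $\mathbb P$-almost every $\omega$, the set $\wedge^\star(\Gamma)$ consists exactly of those $x$ for which $\{i:x\notin\Gamma(T^i\omega)\}$ has density zero.*

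(ii) *The equality $\wedge^\star(\Gamma)=\bigcap_{i\ge0}\Gamma(T^i\omega)$ holds $\mathbb P^\star$-almost surely. It holds $\mathbb P$-almost surely for all such $\Gamma$, in all Polish spaces, if and only if $\mathbb P\ll\mathbb P^\star$.*

(iii) *If $T$ is null-preserving, there is a $\mathbb P$-almost surely finite random integer $m_0$, not depending on $\Gamma$, such that $\mathbb P$-almost surely*

$$\wedge^\star(\Gamma)=\bigcap_{i\ge m}\Gamma(T^i\omega)\qquad\text{for all }m\ge m_0(\omega).$$

**Remark 4.5.** Theorem 4.1 of [8] asserts the equality in (ii) under $\mathbb P$ as well as under $\mathbb P^\star$. The assertion under $\mathbb P$ needs a correction. Take $\Omega=\{0,1\}$ with $\mathbb P$ uniform, $T\equiv1$, $\Gamma(0)=\{0\}$ and $\Gamma(1)=[0,1]$. All the hypotheses of that theorem hold, with $\mathbb P^\star=\delta_1$. Yet $\wedge^\star(\Gamma)=[0,1]$, while the intersection along the orbit of $0$ is $\{0\}$. Parts (ii) and (iii) give two valid forms of the assertion. The stationary case is unaffected.

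### 4.2. Examples

In both examples, $\Theta=E=\mathbb R/\mathbb Z$ and $\mu$ is Lebesgue measure.

**Example 4.6.** Let $K$ be closed, nowhere dense and of positive measure, and let $\Gamma(\theta)=E\setminus(\theta-K)$. Then $\wedge(\Gamma)=\emptyset$, but $\Pi$ is dense for every sequence by Baire's Theorem. Hence (R2) fails. Since $\Gamma$ has open values, Theorem 4.2 shows that no modification satisfies (4.1) for i.i.d. observations.

**Example 4.7.** Let $D$ be countable and dense, and let $\Gamma(\theta)=\theta-D$. Then $G_x=x+D$ and $\wedge(\Gamma)=\emptyset$. Formula (4.1) holds for i.i.d. observations, because $Y_0-Y_1\notin D-D$ almost surely. However, $\Gamma$ is not regular. Indeed, if $\mu(A)>0$, then $A-D$ has full measure, so $R(A)$ is null and (R2) fails. The behaviour under ergodic sampling depends on $D$.

(i) If $D=\mathbb Z\alpha$ with $\alpha$ irrational, (4.1) fails for the rotation $Y_i=Y_0+i\alpha$, since $Y_0\in\Pi$.

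(ii) Suppose that the differences $d-d'$, for $d\ne d'$ in $D$, are all distinct. This is the case for a rationally independent set. Then two distinct values of $\Gamma$ have at most one common point. For a stationary ergodic sequence with marginal $\mu$, the set $\Pi$ therefore has at most one point almost surely.

For each arc $J$, the event $\{\Pi\cap J\neq\emptyset\}$ is contained in its preimage under the shift, so its probability is $0$ or $1$. Hence $\Pi$ is almost surely constant. The value $\{x_0\}$ is impossible, since it would force $Y_0\in x_0+D$. Thus (4.1) holds for every such sequence.

Consequently, the sequence in Theorem 4.1 (iii) cannot always be chosen ergodic, and modifications cannot be omitted from Theorem 4.2.

### 4.3. Proof of Theorem 4.1

The main ingredient is the following converse of (3.1).

**Proposition 4.8.** *Let $\Theta$ be standard and let $S\subseteq E$ be a Borel set that is not rejectable. Then there are an exhaustive exchangeable sequence $(Y_i)$ with marginal $\mu$ and an $S$-valued random variable $X$ such that $X\in\Pi$ almost surely.*

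*Proof.* We construct $X$ and the observations simultaneously, by successive approximations.

*Step 1. Admissible densities.* Put $Z_0=S$ and, for $n\ge1$,

$$Z_n=\{(x,\theta_1,\dots,\theta_n)\in S\times\Theta^n: x\in\Gamma(\theta_i)\text{ for all }i\}.$$

Call $W\subseteq Z_n$ *negligible* if there are a rejectable set $J$ and a null set $N$ such that each point of $W$ has $x\in J$ or $\theta_i\in N$ for some $i$. No measurability of $W$ is required. The negligible sets form a $\sigma$-ideal, and $Z_0$ is not negligible.

Let $H_n=L^2(\mu)^n$, with $H_0=\{0\}$. For $\psi\in H_n$, choose finite-valued representatives and set $\hat\psi(z)=\sum_i\psi_i(\theta_i)$ for $z\in Z_n$. Another choice changes $\hat\psi$ only on a negligible set. For non-negligible $W\subseteq Z_n$, define

$$p_W(\psi)=\inf\{a\in\mathbb R: W\cap\{\hat\psi>a\}\text{ is negligible}\}.$$

By the $\sigma$-ideal property, $p_W>-\infty$, and $p_W(\psi)\le a$ if and only if $W\cap\{\hat\psi>a\}$ is negligible. It follows that $p_W$ is sublinear and $p_W(0)=0$.

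The function $p_W$ is also lower semicontinuous. Indeed, suppose that $\psi^k\to\psi$ in $H_n$ and $p_W(\psi^k)\le a$. A subsequence converges almost everywhere in each coordinate, so $\hat\psi\le a$ outside a negligible part of $W$.

By Proposition 2.1 (d), $p_W$ is the support function of a nonempty closed convex set $M(W)\subseteq H_n$. Put

$$W^+=\{(z,\theta)\in Z_{n+1}:z\in W\}.$$

We need three properties.

(M1) If $u\in M(W)$, $1\le i\le n$ and $\varphi$ is a bounded Borel function on $\Theta$, then
$$\inf_W\varphi(\theta_i)\le\int\varphi u_i\,d\mu\le\sup_W\varphi(\theta_i).$$

(M2) If $W$ is a countable union of sets $W^j$, then $M(W)$ is the closed convex hull of the union of the sets $M(W^j)$, taken over the non-negligible $W^j$.

(M3) The set $W^+$ is not negligible, and $(u,1)\in M(W^+)$ for every $u\in M(W)$.

For (M1), take $\psi_i=\pm\varphi$ and the other coordinates equal to zero. Property (M2) follows from $p_W=\sup_jp_{W^j}$.

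To prove (M3), fix $\psi\in H_n$, $g\in L^2(\mu)$ and $a\in\mathbb R$. Suppose that

$$\{(z,\theta)\in W^+:\hat\psi(z)+g(\theta)>a\}$$

is negligible, with associated sets $J$ and $N$. The set $A=\{g\ge\int g\,d\mu\}\setminus N$ has positive measure, so $J\cup R(A)$ is rejectable.

Let $z=(x,\theta_1,\dots,\theta_n)\in W$ satisfy $x\notin J\cup R(A)$ and $\theta_i\notin N$ for all $i$. There is $\theta\in A$ with $x\in\Gamma(\theta)$. Then $(z,\theta)\in W^+$ and $\hat\psi(z)+g(\theta)\le a$. Hence $\hat\psi(z)\le a-\int g\,d\mu$. We have shown that

$$W\cap\Big\{\hat\psi>a-\int g\,d\mu\Big\}\quad\text{is negligible.}$$

Taking $\psi=0$, $g=0$ and $a=-1$ shows that $W^+$ cannot be negligible. The general case then gives $p_W(\psi)+\int g\,d\mu\le p_{W^+}(\psi,g)$, which implies (M3).

*Step 2. A random nested sequence.* The set $\Lambda=\{(\theta,x):x\in S\cap\Gamma(\theta)\}$ is Borel. By Proposition 2.1 (b), it has a complete separable metric $\rho$ whose topology is finer than the one induced by $\Theta\times E$. For $n\ge1$, give $Z_n$ the separable metric $\max_i\rho((\theta_i,x),(\theta'_i,x'))$.

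We define random pairs $(W_n,u^n)$ with $W_n\subseteq Z_n$ non-negligible and $u^n\in M(W_n)$. Start from $(W_0,u^0)=(S,0)$. Given $(W_n,u^n)$, split $W_n^+$ into countably many sets of diameter at most $2^{-n}$. By (M2) and (M3), there are finitely many non-negligible pieces $W^j$, vectors $v^j\in M(W^j)$ and weights $\alpha_j>0$ of sum one such that

$$\Big\|\sum_j\alpha_jv^j-(u^n,1)\Big\|\le2^{-n}.$$

Choose $(W_{n+1},u^{n+1})=(W^j,v^j)$ with probability $\alpha_j$.

This defines a probability $\mathbb Q$ on the infinite paths of a finitely branching tree. Let $\mathcal F_n$ be the finite $\sigma$-field generated by the first $n$ choices. Then

$$\big\|\mathbb E_{\mathbb Q}[u^{n+1}\mid\mathcal F_n]-(u^n,1)\big\|\le2^{-n}. \tag{4.2}$$

Fix a path and an index $i\ge1$. For $n\geq i$, the images of $W_n$ under $z\mapsto(\theta_i,x)$ are nonempty and nested, and their $\rho$-diameters tend to zero. Their closures therefore shrink to one point $(\xi_i,X)\in\Lambda$.

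The second coordinate does not depend on $i$, since it is the limit in $E$ of the $x$-coordinates of any points $z^n\in W_n$. Choosing one such point at each node shows that $X$ and $\xi_i$ are measurable. By construction,

$$X\in S\cap\bigcap_{i\ge1}\Gamma(\xi_i). \tag{4.3}$$

Moreover, for bounded continuous $\varphi$, property (M1) gives the bounded convergence

$$\int\varphi u_i^n\,d\mu\longrightarrow\varphi(\xi_i)\qquad(n\to\infty). \tag{4.4}$$

*Step 3. The sequence $(\xi_i)$ is exhaustive.* Fix $i\ge1$ and an atom $C$ of $\mathcal F_{i-1}$. Put $w^{i-1}=1$, and $w^n=\mathbb E_{\mathbb Q}[u^n_i\mid C]$ for $n\ge i$. By (4.2),

$$\|w^{n+1}-w^n\|_2\le2^{-n}\qquad(n\ge i-1).$$

Hence $w^n$ converges in $L^2(\mu)$ to some $w$ with $\|w-1\|_2\le2^{2-i}$. By (4.4), $\mathbb E_{\mathbb Q}[\varphi(\xi_i)\mid C]=\int\varphi w\,d\mu$ for every bounded continuous $\varphi$. The conditional law of $\xi_i$ given $C$ is therefore $w\mu$.

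In particular, null sets are almost surely avoided. Also, for every $A\in\mathcal T$,

$$\mathbb Q(\xi_i\in A\mid\mathcal F_{i-1})\ge\mu(A)-2^{2-i}.$$

Let $B$ be the event that no $\xi_i$ belongs to $A$. Then

$$\mathbb Q(B\mid\mathcal F_{i-1})\le1-\mu(A)+2^{2-i}.$$

The left side converges almost surely to $1_B$ by Lévy's martingale theorem. Thus $\mathbb Q(B)=0$ whenever $\mu(A)>0$.

*Step 4. Exchangeability and the marginal.* By Step 3, the probability $\nu=\sum_{i\ge1}2^{-i}\,\mathbb Q\xi_i^{-1}$ is equivalent to $\mu$. Let $r$ be a version of $d\mu/d\nu$ with values in $(0,\infty)$, and put

$$L=\sum_{i\ge1}2^{-i}r(\xi_i).$$

Since $L>0$ and $\mathbb E_{\mathbb Q}L=1$, the measure $L\,\mathbb Q$ is a probability equivalent to $\mathbb Q$.

Draw a path according to $L\,\mathbb Q$. Given the path, draw i.i.d. indices $I_0,I_1,\dots$ taking the value $i$ with probability $2^{-i}r(\xi_i)/L$. The sequence $Y_n=\xi_{I_n}$ is exchangeable, and

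$$\mathbb P(Y_n\in A)=\mathbb E_{\mathbb Q}\sum_i2^{-i}r(\xi_i)1_A(\xi_i)=\int_Ar\,d\nu=\mu(A).$$

Almost surely every index is drawn, so $(Y_n)$ and $(\xi_i)$ have the same range. Hence $(Y_n)$ is exhaustive, and $X\in\Pi$ by (4.3). ∎

*Proof of Theorem 4.1.* (i) The null set in (R1) is almost surely avoided, so $\wedge(\Gamma)\subseteq\Pi$. The opposite inclusion follows from (R2) and (3.1).

(ii) Let $A$ be a set for which exhaustiveness fails. Put $\Gamma=\{0\}$ on $A$ and $\Gamma=[0,1]$ elsewhere. If $\mu(A)=0$, then $\wedge(\Gamma)=[0,1]$, while $\Pi=\{0\}$ with positive probability. If $\mu(A)>0$, then $\wedge(\Gamma)=\{0\}$, while $\Pi=[0,1]$ with positive probability.

(iii) Suppose that (R1) fails. The set $\{\theta:\wedge(\Gamma)\not\subseteq\Gamma(\theta)\}$ is $\mu$-measurable by Proposition 2.1 (a), and it is not null. An i.i.d. sequence visits it almost surely, which gives $\wedge(\Gamma)\not\subseteq\Pi$. If (R2) fails, apply Proposition 4.8 to $S=E\setminus\wedge(\Gamma)$. ∎

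### 4.4. Proof of Theorem 4.2

**Proposition 4.9.** *Let $\Theta$ be standard and let $S\subseteq E$ be a Borel set that is not weakly rejectable. If $(Y_i)$ is i.i.d. with marginal $\mu$, then $\Pi\cap S\ne\emptyset$ almost surely.*

*Proof. Step 1. A kernel.* The map $x\mapsto1_{G_x}$, with values in the separable space $L^1(\mu)$, is Borel by Fubini's Theorem. By Proposition 2.1 (b), we can give $S$ a complete separable metric, with the same Borel sets, for which this map is continuous.

The union $O$ of all weakly rejectable open subsets of $S$ is weakly rejectable, by the Lindelöf property. Hence $F=S\setminus O$ is closed and nonempty. No nonempty relatively open subset of $F$ is weakly rejectable. Indeed, if $V$ is open and $V\cap F$ is weakly rejectable, then so is $V$, whence $V\subseteq O$.

*Step 2. Splittings.* Let $U$ be nonempty and relatively open in $F$, and let $(x_j)$ be dense in $U$. Put $A=\Theta\setminus\bigcup_jG_{x_j}$. By continuity, $U\subseteq R_0(A)$, so $A$ is null. Consequently, up to a null set, $\Theta$ is a countable disjoint union of sets $B_j\subseteq G_{x_j}$ of positive measure, where unused indices are discarded.

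Given $\eta>0$, continuity provides relatively open neighbourhoods $U_j\subseteq F$ of $x_j$, of diameter at most $\eta$ and with closure contained in $U$, such that

$$\mu(B_j\setminus G_x)\le\eta\,\mu(B_j)\qquad(x\in U_j). \tag{4.5}$$

We call $(B_j,U_j)_j$ an *$\eta$-splitting* of $U$.

*Step 3. A point satisfying all sampled constraints.* Fix $\varepsilon>0$ and put $U^0=F$. Suppose that $U^i$ has been defined as a function of labels $j_0,\dots,j_{i-1}$. Take an $\varepsilon2^{-i-1}$-splitting of $U^i$, depending only on these labels. Let $j_i$ be the almost surely defined index with $Y_i\in B_{j_i}$, and set $B^i=B_{j_i}$ and $U^{i+1}=U_{j_i}$. By completeness, $\bigcap_iU^i$ consists of one point $X\in S$, which is a measurable function of the labels.

Conditioning on $(j_0,\dots,j_i)$ amounts to conditioning on the rectangle $\{Y_0\in B^0,\dots,Y_i\in B^i\}$. Under this conditioning, $Y_i$ has law $\mu(\cdot\mid B^i)$ and is independent of $(Y_l)_{l>i}$, while $X$ is a function of $(Y_l)_{l>i}$. Since $X\in U^{i+1}$, Fubini's Theorem and (4.5) give

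$$\mathbb P(X\notin\Gamma(Y_i))\le\varepsilon2^{-i-1}.$$

Thus $\mathbb P(\Pi\cap S\neq\emptyset)\ge1-\varepsilon$, and $\varepsilon$ is arbitrary. ∎

*Proof of Theorem 4.2.* Theorem 4.1 (i) gives (a) ⇒ (b), and (b) ⇒ (c) is immediate. For (c) ⇒ (d), apply Proposition 4.9 to the modification and to $S=E\setminus\wedge(\Gamma)$, recalling that modifications preserve weak rejectability. Proposition 3.5 gives (d) ⇒ (a) and the last assertion. ∎

### 4.5. Proofs of the corollaries

*Proof of Corollary 4.3.* By Theorem 4.1 (i) and (ii), we must decide when $(T^i)$ is exhaustive for $\mathbb P$. Null sets are almost surely avoided exactly when $T$ is null-preserving, which we now assume.

Suppose that $T$ is recurrent and ergodic, and let $\mathbb P(A)>0$. The set $A\setminus\bigcup_{i\ge1}T^{-i}A$ and all its iterated preimages are null. Hence almost every point of $A$ returns to $A$ infinitely often. The invariant set $\limsup_iT^{-i}A$ then has positive probability, and so probability one.

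Conversely, suppose that $\bigcup_{i\ge0}T^{-i}A$ has probability one whenever $\mathbb P(A)>0$. Then $T$ is ergodic. The preimage $\bigcup_{i\ge1}T^{-i}A$ also has probability one, so $T$ is recurrent. ∎

*Proof of Corollary 4.4.* The probability $\mathbb P^\star$ is invariant and ergodic. For $A\in\mathcal A$, consider the set of points whose orbit visits $A$ with frequency $\mathbb P^\star(A)$. It is invariant and has $\mathbb P^\star$-measure one by Birkhoff's Theorem. It therefore has $\mathbb P$-measure one too.

Applying this to the sets $N$ and $A_k$ of Definition 3.1 proves (i). It also shows that $(T^i)$ is exhaustive for $\mu=\mathbb P^\star$ under $\mathbb P^\star$, and that it is so under $\mathbb P$ exactly when $\mathbb P\ll\mathbb P^\star$. Hence (ii) follows from Theorem 4.1.

If $T$ is null-preserving, then $\mathbb P^\star\ll\mathbb P$. Let $C=\{d\mathbb P^\star/d\mathbb P>0\}$, and let $m_0$ be the first entrance time in $C$. It is $\mathbb P$-almost surely finite because $\mathbb P^\star(C)=1$.

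The set $N'=\bigcup_{i\ge0}T^{-i}N$ is $\mathbb P^\star$-null, so $C\cap N'$ is $\mathbb P$-null. Almost every orbit thus avoids $C\cap N'$. This gives $T^i\omega\notin N$ for all $i\ge m_0(\omega)$. Since each $A_k$ is visited infinitely often, (iii) follows from (R1) and (R2). ∎

## 5. Robust stochastic optimization

For a Borel objective $h:E\to\overline{\mathbb R}$, let

$$v=\inf_{\wedge(\Gamma)}h,\qquad v_\infty=\inf_\Pi h,$$

with $\inf\emptyset=+\infty$. These are the values of the robust program and of the program with all the sampled constraints. Their equality can be characterized without any continuity, convexity or compactness.

**Theorem 5.1.** *Let $\Theta$ be standard, $\Gamma$ a random set and $h$ a Borel function.*

(i) *One has $v_\infty=v$ almost surely for every exhaustive sequence if and only if $\{h<v\}$ is rejectable. Otherwise $v_\infty<v$ almost surely for some exhaustive exchangeable sequence with marginal $\mu$.*

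(ii) *Suppose that $v_\infty=v$ with positive probability for an i.i.d. sequence with marginal $\mu$. Then $\{h<v\}$ is weakly rejectable. If, in addition, $\Gamma$ has open values, then $v_\infty=v$ almost surely for every exhaustive sequence.*

*Proof.* Let $(Y_i)$ be exhaustive. Each fixed $x\in\wedge(\Gamma)$ belongs to $\Pi$ almost surely, because $\Theta\setminus G_x$ is null. Applying this to a minimizing sequence gives $v_\infty\le v$ almost surely; the inequality is trivial if $\wedge(\Gamma)=\emptyset$. Moreover, $v_\infty<v$ if and only if $\Pi$ meets $\{h<v\}$.

Part (i) now follows from (3.1) and Proposition 4.8. Part (ii) follows from Propositions 4.9 and 3.5 (b), together with (i). ∎

Part (ii) covers strict constraints $f(\theta,x)<0$ with $f$ jointly measurable and upper semicontinuous in $x$. For such programs, recovery of the value from an infinite i.i.d. sample implies its recovery from every stationary ergodic sequence with the same marginal.

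**Remark 5.2.** Finitely many constraints can be handled by the usual compactness argument (compare [8, Lemma 5.4] and [15, Corollary 3.1]). Let $\Gamma$ have closed values, compact on a set of positive measure, and let $h$ be lower semicontinuous. Along any exhaustive sequence, almost surely, the sets

$$\{h\le\alpha\}\cap\bigcap_{i\le n}\Gamma(Y_i)\qquad(\alpha<v)$$

are compact for large $n$ and decrease to the empty set. They are therefore eventually empty, and the values of the finite programs increase to $v$. For null-preserving ergodic ams systems, with $\mu=\mathbb P^\star$, the same argument applies after discarding the first $m_0$ observations, as in Corollary 4.4 (iii).
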